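# One Sketch Renews Itself: The Exact Error Law of Accelerated Iterative Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated iterative Hessian sketch and its dual counterpart run conjugate gradients with one sketched Hessian as the preconditioner. They converge even when the sketch is a poor embedding, yet their finite-sample rates are proved by assuming that it is a good one. We ask how likely these methods are to be slow, and answer by finding the distribution of the error. For a least-squares problem of rank $r$ and a Gaussian sketch of size $m\ge r$, iteration $j$ multiplies the squared error by a $\mathrm{Beta}\big(\frac{r-j}{2},\frac{m-r+2j}{2}\big)$ variable. These variables are *independent*, although all iterations share the sketch. It follows that the probability of slow progress over $t$ iterations is exponentially small in $mt$, that a sketch with no oversampling needs only about $\sqrt{2r\log(1/\epsilon)}$ iterations, and that reusing a sketch is strictly better than refreshing it. We also find the exact law for random orthogonal sketches. Finally, we prove that the exponent $mt$ persists for ridge regression with sub-Gaussian sketches, with the effective dimension in place of the rank.

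## 1 Introduction

Large regression problems are usually solved iteratively, at a cost governed by the number of passes over the data. Sketching can make this number independent of the conditioning of the data: one compresses the data matrix with a random map and uses the result as a preconditioner (Rokhlin and Tygert, 2008; Avron et al., 2010; Meng et al., 2014).

Two such methods are the iterative Hessian sketch (IHS) of Pilanci and Wainwright (2016), which compresses the samples, and the iterative dual random projection (IDRP) of Zhang et al. (2014), which compresses the features. Wang et al. (2016) showed that they are dual to each other and accelerated both by conjugate gradients, obtaining Acc-IHS and Acc-IDRP. They stressed that the accelerated methods always converge, whereas an unlucky sketch makes the original methods diverge. Their rate, however, is proved only on the event that the preconditioned matrix is well conditioned. This leaves a natural question: *how likely is the accelerated method to be slow?*

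Later work sharpened the rate without answering this question. The finite-sample bounds that we know of control the extreme eigenvalues of the sketch (Meng et al., 2014; Lacotte and Pilanci, 2019, 2020b; Ozaslan et al., 2019). For a sketch of size $m$, they certify a given rate with a failure probability that is at best $e^{-\mathcal O(m)}$, however many iterations are run. Lacotte and Pilanci (2020a) found the optimal limiting rates for Gaussian and orthogonal sketches, when the dimensions grow proportionally and the number of iterations is fixed. Exact finite-sample results are available for one-shot sketching (Ahfock et al., 2021; Epperly and Webber, 2026), and for the mean error when every iteration draws a new sketch (Lacotte and Pilanci, 2019). The difficulty with a reused sketch is that the iterates depend on it.

In this paper we determine the joint law of all the errors of Acc-IHS and Acc-IDRP on unregularized problems, for Gaussian and orthogonal sketches and in finite dimension. The key fact is a renewal property. After one step, the remaining part of a Gaussian preconditioner is distributed as a *fresh* one, with rank smaller by one and sketch size *larger* by one. The resulting law gives the sharp failure exponent, which grows linearly with the number of iterations. A separate argument extends this growth, up to constants, to ridge regression and sub-Gaussian sketches.

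The closest results come from other fields. The law of the first step is the real form of the Reed–Mallett–Brennan law in adaptive beamforming (Reed et al., 1974). Deift and Trogdon (2021) and Paquette and Trogdon (2023) analyze conjugate gradients on a Wishart matrix through its bidiagonal model (Dumitriu and Edelman, 2002). Sketched preconditioning produces Krylov spaces of the *inverse* of a Wishart matrix, to which that model does not directly apply. To our knowledge, the law beyond the first step is new.

**Organization** Section 2 describes the two algorithms as repeated compression of one random matrix. Section 3 presents the renewal property. Section 4 states the error laws and compares them with earlier bounds, and Section 5 discusses open questions. Longer proofs are in Appendix A.

**Notation** Vectors and matrices are set in bold. We write $\|\mathbf x\|_{\mathbf H}^2=\mathbf x^\top\mathbf H\mathbf x$, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ for singular values. The *compression* of $\mathbf Q$ to a subspace $\mathcal V$ is the operator $\mathbf P\mathbf Q|_{\mathcal V}$, where $\mathbf P$ projects orthogonally onto $\mathcal V$. The matrix Beta law $\mathrm{Beta}_k(a,b)$ has density proportional to
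$$\det(\mathbf B)^{a-(k+1)/2}\det(\mathbf I_k-\mathbf B)^{b-(k+1)/2},\qquad \mathbf 0\prec\mathbf B\prec\mathbf I_k,$$
and mean $\frac{a}{a+b}\mathbf I_k$. We omit the subscript when $k=1$. Finally, $\mathrm{kl}(\rho\|\eta)=\rho\log\frac\rho\eta+(1-\rho)\log\frac{1-\rho}{1-\eta}$. All computations are in exact arithmetic.

## 2 Accelerated Iterative Sketching as Repeated Compression

Let $\mathbf X\in\mathbb R^{n\times p}$ have rank $r\ge1$, and consider
$$\min_{\mathbf w\in\mathbb R^p}\ \frac1{2n}\|\mathbf y-\mathbf X\mathbf w\|_2^2+\frac\lambda2\|\mathbf w\|_2^2 .$$
Both accelerated methods solve a system $\mathbf H\mathbf x=\mathbf b$ with a preconditioner $\widetilde{\mathbf H}$, where
$$\mathbf H=\mathbf A^\top\mathbf A+\lambda\mathbf I,\qquad \widetilde{\mathbf H}=\mathbf A^\top\mathbf S\mathbf S^\top\mathbf A+\lambda\mathbf I .$$
Here $\mathbf A\in\mathbb R^{N\times q}$, and $\mathbf S\in\mathbb R^{N\times m}$ is the sketching matrix. Table 1 lists the two cases.

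| Method | $\mathbf A$ | $N$ | $\mathbf b$ | Recovered solution |
|---|---|---|---|---|
| Acc-IHS | $\mathbf X/\sqrt n$ | $n$ | $\mathbf X^\top\mathbf y/n$ | $\mathbf w=\mathbf x$ |
| Acc-IDRP | $\mathbf X^\top/\sqrt n$ | $p$ | $\mathbf y$ | $\mathbf w=\mathbf X^\top\mathbf x/n$ |

Table 1: The primal and dual methods in a common form.

When $\lambda=0$, we assume $\mathbf b\in\operatorname{range}(\mathbf A^\top)$ and work in this $r$-dimensional space. Acc-IHS then solves least squares, and the $\mathbf H$-norm measures prediction error. Acc-IDRP finds the minimum-norm interpolant, and the $\mathbf H$-norm is proportional to the Euclidean error of $\mathbf w$.

---
**Algorithm 1:** Acc-IHS and Acc-IDRP in common form.

1. **Input:** $\mathbf A,\mathbf b,\lambda$, sketching matrix $\mathbf S$.
2. **Initialization:** $\mathbf x_0=\mathbf 0$, $\mathbf g_0=\mathbf b$, $\mathbf p_0=\mathbf u_0=\widetilde{\mathbf H}^{-1}\mathbf b$.
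3. **For** $t=1,2,\ldots$, while $\mathbf g_{t-1}\neq\mathbf 0$:
   - Set $\alpha_t=\langle\mathbf g_{t-1},\mathbf u_{t-1}\rangle/\langle\mathbf p_{t-1},\mathbf H\mathbf p_{t-1}\rangle$.
   - Set $\mathbf x_t=\mathbf x_{t-1}+\alpha_t\mathbf p_{t-1}$ and $\mathbf g_t=\mathbf g_{t-1}-\alpha_t\mathbf H\mathbf p_{t-1}$.
   - Solve the sketched system $\widetilde{\mathbf H}\mathbf u_t=\mathbf g_t$.
   - Set $\mathbf p_t=\mathbf u_t+\frac{\langle\mathbf g_t,\mathbf u_t\rangle}{\langle\mathbf g_{t-1},\mathbf u_{t-1}\rangle}\mathbf p_{t-1}$.
---

Algorithm 1 is the standard preconditioned conjugate gradient method, which is what Wang et al. (2016) describe and analyze. (Their pseudocode prints a different coefficient in the direction update.) We fix $\mathbf b\ne\mathbf 0$ before drawing $\mathbf S$, put $\mathbf x^*=\mathbf H^{-1}\mathbf b$, and study the relative error
$$\varepsilon_t=\|\mathbf x_t-\mathbf x^*\|_{\mathbf H}\,/\,\|\mathbf x^*\|_{\mathbf H}.$$

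For $\lambda=0$ and a Gaussian sketch, the condition number analysis (Meng et al., 2014) gives, with probability at least $1-\delta$,
$$\varepsilon_t\le 2\left(\sqrt{\frac rm}+\sqrt{\frac{2\log(2/\delta)}{m}}\right)^t. \tag{2.1}$$
This approach has two limitations.

- It requires $m\gtrsim\log(1/\delta)$. The requirement is inherent in the approach: the condition number is at least a ratio of two independent $\chi^2_m$ variables, so it exceeds any given constant with probability $e^{-\mathcal O(m)}$.
- It is uninformative at $m=r$. The condition number is then of order $r^2$ (Edelman, 1988), and the resulting iteration bound is no better than termination after $r$ steps.

### 2.1 Conjugate Gradient Steps as Compressions

Define
$$\mathbf U=\mathbf A\mathbf H^{-1/2},\qquad \mathbf W=\mathbf H^{-1/2}\widetilde{\mathbf H}\mathbf H^{-1/2},\qquad \mathbf Q=\mathbf W^{-1},\qquad \mathbf e_t=\mathbf H^{1/2}(\mathbf x^*-\mathbf x_t).$$
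We also allow $k$ right-hand sides, solved together by the block form of Algorithm 1 (O'Leary, 1980). Their errors form a matrix $\mathbf E_t$ with $k$ columns, and $\mathbf E_t=\mathbf e_t$ when $k=1$. The minimization property of conjugate gradients states that
$$\mathbf E_t=\mathbf P_t\mathbf E_0, \tag{2.2}$$
where $\mathbf P_t$ projects onto $\mathcal V_t=\mathcal K_t^\perp$ and $\mathcal K_t=\operatorname{range}[\mathbf Q\mathbf E_0,\ldots,\mathbf Q^t\mathbf E_0]$. In particular $\varepsilon_t\le1$.

Let $\mathbf Q_t$ be the compression of $\mathbf Q$ to $\mathcal V_t$. The next lemma restates the classical construction of conjugate directions (Hestenes and Stiefel, 1952).

**Lemma 2.1.** *If $\mathbf E_t$ has rank $k$, then $\mathbf Q_t\mathbf E_t$ has rank $k$ and $\mathcal K_{t+1}=\mathcal K_t\oplus\operatorname{range}(\mathbf Q_t\mathbf E_t)$.*

*Proof.* The rank is $k$ because $\mathbf E_t^\top\mathbf Q_t\mathbf E_t\succ\mathbf 0$. The columns of $\mathbf E_t-\mathbf E_0$ lie in $\mathcal K_t$, so those of $\mathbf Q\mathbf E_t$ lie in $\mathcal K_{t+1}$. Hence the columns of $\mathbf Q_t\mathbf E_t=\mathbf P_t\mathbf Q\mathbf E_t$ lie in $\mathcal K_{t+1}\cap\mathcal K_t^\perp$, which has dimension at most $k$. $\square$

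Thus step $t+1$ is the first step of the same algorithm applied to $(\mathbf Q_t,\mathbf E_t)$ on $\mathcal V_t$. It remains to find the law of $\mathbf Q_t$ given the past.

## 3 Equivalence between a Reused Sketch and Fresh Sketches

Let $\lambda=0$, so that $\mathbf U$ has $r$ orthonormal columns and $\mathbf W=\mathbf U^\top\mathbf S\mathbf S^\top\mathbf U$. Rescaling $\mathbf S$ does not change the iterates, so we may take a Gaussian sketch to have independent $\mathcal N(0,1)$ entries. For $m\ge r$, the matrix $\mathbf Q$ then has the inverse Wishart density, proportional to
$$\det(\mathbf Q)^{-(m+r+1)/2}\exp\!\big(-\tfrac12\operatorname{tr}\mathbf Q^{-1}\big),\qquad\mathbf Q\succ\mathbf 0. \tag{3.1}$$
This law is orthogonally invariant, so it is defined on any Euclidean space $\mathcal V$ of dimension $r$. We denote it by $\mathrm{IW}(\mathcal V,m)$.

It is classical that compression to a *fixed* subspace $\mathcal V'$ of codimension $k$ gives $\mathrm{IW}(\mathcal V',m-k)$ (Muirhead, 1982, Theorem 3.2.11). For the subspace chosen by the algorithm, the sign is reversed.

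**Lemma 3.1 (Renewal).** *Let $\mathbf Q\sim\mathrm{IW}(\mathbb R^r,m)$ with $2k\le r\le m$, and fix $\mathbf E\in\mathbb R^{r\times k}$ with orthonormal columns. Let $\mathcal V'=\operatorname{range}(\mathbf Q\mathbf E)^\perp$, with projection $\mathbf P'$. Then:*

1. *conditionally on $\mathcal V'$, the compression of $\mathbf Q$ to $\mathcal V'$ has law $\mathrm{IW}(\mathcal V',m+k)$;*
2. *$\mathbf E^\top\mathbf P'\mathbf E\sim\mathrm{Beta}_k\big(\frac{r-k}2,\frac{m-r+2k}2\big)$.*

The proof shows that (3.1) factorizes and that the compression inherits the exponent $m+r+1$. The sum of the sketch size and the dimension is therefore conserved. Algorithm 1 behaves as though it received an independent sketch at every step, with parameters
$$(r,m)\to(r-1,m+1)\to(r-2,m+2)\to\cdots .$$

## 4 Theoretical Analysis

We begin with the Gaussian law and its consequences, continue with orthogonal sketches, and then treat ridge regression. Every statement applies to both Acc-IHS and Acc-IDRP.

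### 4.1 The exact law for Gaussian sketches

In this subsection $\lambda=0$, the sketch is Gaussian, and $m\ge r\ge2$.

**Theorem 4.1.** *The ratios $\beta_j=\varepsilon_j^2/\varepsilon_{j-1}^2$, $j=1,\ldots,r-1$, are independent, with*
$$\beta_j\sim\mathrm{Beta}\Big(\frac{r-j}2,\ \frac{m-r+2j}2\Big), \tag{4.1}$$
*and $\varepsilon_r=0$.*

*More generally, take $k$ linearly independent right-hand sides and put $\mathbf G_j=\mathbf E_j^\top\mathbf E_j$. The matrices $\mathbf B_j=\mathbf G_{j-1}^{-1/2}\mathbf G_j\mathbf G_{j-1}^{-1/2}$, $1\le j\le r/k-1$, are independent, with $\mathbf B_j\sim\mathrm{Beta}_k\big(\frac{r-jk}2,\frac{m-r+2jk}2\big)$.*

The law depends on the data only through the rank.

**Corollary 4.2.** *For $1\le t<r$,*
$$\mathbb E\,\varepsilon_t^2=\prod_{j=1}^t\frac{r-j}{m+j},\qquad \frac{\operatorname{Var}(\varepsilon_t^2)}{(\mathbb E\,\varepsilon_t^2)^2}\le\Big(1-\frac tr\Big)^{-2}-1 .$$

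*Proof.* We have $\mathbb E\beta_j=\frac{r-j}{m+j}$ and $\mathbb E\beta_j^2/(\mathbb E\beta_j)^2\le\frac{r-j+2}{r-j}$. The product of the last ratios is $\frac{r(r+1)}{(r-t)(r-t+1)}\le(1-t/r)^{-2}$. $\square$

**Remark.** Corollary 4.2 and its block form have the following consequences.

- The limiting value $(r/m)^t$ of Lacotte and Pilanci (2020a) is a strict upper bound on the mean squared error of Algorithm 1 at every finite size.
- No oversampling is needed. For every $m\ge r$ we have $\mathbb E\varepsilon_t^2\le e^{-t(t+1)/r}$. If $m=r\to\infty$ and $t/\sqrt r\to\tau$, then the mean tends to $e^{-\tau^2}$ and the variance tends to zero. A fixed accuracy $\epsilon\in(0,1)$ is therefore first reached after $(1+o(1))\sqrt{2r\log(1/\epsilon)}$ iterations, with probability tending to one.
- With $k$ right-hand sides and $t\le r/k-1$, we have $\mathbb E\,\mathbf G_t=\mathbf G_0\prod_{j\le t}\frac{r-jk}{m+jk}$.

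We can now answer the question of the introduction.

**Theorem 4.3.** *For $1\le t<r$ and $r/m<\eta<1$,*
$$\mathbb P\big(\varepsilon_t^2\ge\eta^t\big)\le\exp\Big(-\frac{mt}2\,\mathrm{kl}\big(\tfrac rm\,\big\|\,\eta\big)\Big). \tag{4.2}$$
*In particular, with probability at least $1-\delta$,*
$$\varepsilon_t\le\left(\sqrt{\frac rm}+\sqrt{\frac{2\log(1/\delta)}{m\,t}}\right)^t. \tag{4.3}$$
*The exponent is sharp. If $m\to\infty$, $r/m\to\rho\in(0,1)$, $1\le t=o(m)$, and $\eta\in(\rho,1)$ is fixed, then*
$$\frac1{mt}\log\mathbb P(\varepsilon_t^2\ge\eta^t)\to-\frac12\mathrm{kl}(\rho\|\eta).$$

Compared with (2.1), the confidence term in (4.3) is divided by the number of iterations. One sketch of size $m$ is as reliable as $t$ independent sketches of that size.

### 4.2 Error estimation and refreshed sketches

We keep the assumptions of Section 4.1. The error is not observable, but the squared step length
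$$\Delta_t=\|\mathbf x_t-\mathbf x_{t-1}\|_{\mathbf H}^2=\alpha_t\langle\mathbf g_{t-1},\mathbf u_{t-1}\rangle$$
is a product of two numbers that Algorithm 1 already computes.

**Corollary 4.4.** *For $1\le t<r$, the variables*
$$\frac{m-r+2t}{r-t}\cdot\frac{\|\mathbf x_t-\mathbf x^*\|_{\mathbf H}^2}{\Delta_t}$$
*are independent and have $F$ distributions with $r-t$ and $m-r+2t$ degrees of freedom.*

*Proof.* By (2.2), $\Delta_t=\|\mathbf e_{t-1}\|_2^2-\|\mathbf e_t\|_2^2$. Hence $\|\mathbf e_t\|_2^2/\Delta_t=\beta_t/(1-\beta_t)$, and (4.1) applies. $\square$

This gives exact confidence intervals for the current error, without the resampling used by Lopes et al. (2018). By independence, their simultaneous coverage is the product of their levels, so they can be used in a stopping rule.

Next consider the *refreshed* method. At step $j$ it draws an independent Gaussian sketch, forms the direction $\widetilde{\mathbf H}_j^{-1}(\mathbf b-\mathbf H\mathbf x_{j-1})$, and minimizes the $\mathbf H$-norm error over the span of all directions found so far.

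**Proposition 4.5.** *For the refreshed method, the ratios $\varepsilon_j^2/\varepsilon_{j-1}^2$, $1\le j<r$, are independent with laws $\mathrm{Beta}\big(\frac{r-j}2,\frac{m-r+2}2\big)$. The two methods can be coupled so that Algorithm 1 almost surely has strictly smaller error for all $2\le t<r$.*

**Remark.** We compare this with what is known about refreshing.

- Lacotte and Pilanci (2019) found that fixed and refreshed Gaussian sketches have the same limiting rate when $r/m\to\rho<1$. Near $m=r$, the difference is polynomial. At $m=r$ the refreshed method has mean squared error $\frac{(r-t)(r-t+1)}{r(r+1)}$, so it needs order $r$ iterations where Algorithm 1 needs order $\sqrt r$.
- For example, at $m=r=10^4$ and $t=500$, the formulas give a mean squared error above $0.9$ with refreshing and below $2\times10^{-11}$ without it.
- The comparison concerns oblivious Gaussian sketches. It does not cover sampling that adapts to the residual, as in Ma et al. (2026).

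### 4.3 The exact law for orthogonal sketches

Now let $\mathbf S$ be uniformly distributed among the $N\times m$ matrices with orthonormal columns.

**Theorem 4.6.** *Let $\lambda=0$ and $2\le r\le m\le N-r$. Take mutually independent variables $\beta_j$ as in (4.1) and*
$$\gamma_j\sim\mathrm{Beta}\Big(\frac{N-m-j+1}2,\ \frac{m-r+2j-1}2\Big),\qquad 1\le j<r.$$
*Then, jointly for all $0\le t<r$,*
$$\frac1{\varepsilon_t^2}\ \overset{d}{=}\ 1+\sum_{i=1}^t\frac{1-\beta_i}{\prod_{j\le i}\beta_j\gamma_j}. \tag{4.4}$$

**Remark.** Two conclusions can be read from (4.4).

- Replacing every $\gamma_j$ by $1$ decreases the right side, which then telescopes to $1/\prod_{j\le t}\beta_j$. Thus an orthogonal and a Gaussian sketch can be coupled so that the orthogonal one has smaller error at every step $1\le t<r$. The bounds (4.2) and (4.3) hold for orthogonal sketches too.
- For fixed $t$ and proportionally growing dimensions, $\beta_j\gamma_j$ concentrates at $\frac rm\cdot\frac{N-m}{N-r}$. This recovers the limiting rate of Lacotte and Pilanci (2020a).

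### 4.4 Analysis for ridge regression with sub-Gaussian sketches

For $\lambda>0$, the exact laws apply with $r$ replaced by $q$ if one sketches the stacked matrix $[\mathbf A;\sqrt\lambda\,\mathbf I]$. Algorithm 1 leaves the regularizer unsketched. This permits a sketch size governed by the effective dimension
$$d_\lambda=\|\mathbf U\|_F^2=\sum_i\frac{\sigma_i^2(\mathbf X)}{\sigma_i^2(\mathbf X)+n\lambda},$$
but it removes the invariance used above. We show that the exponent $mt$ survives.

The first ingredient says that slow progress over $t$ steps requires a large product of $t$ singular values. It is a variant of the superlinear bounds of Winther (1980) and Moret (1997); see also Axelsson and Lindskog (1986).

**Lemma 4.7.** *For $\lambda>0$, any sketch, any $\mathbf b\ne\mathbf 0$, and $1\le t\le q$, we have $\varepsilon_t\le\prod_{j=1}^t\sigma_j(\mathbf W-\mathbf I)$.*

The second ingredient says that the average of these singular values concentrates much better than the largest one. Assume that $\sqrt m\,\mathbf S$ has independent entries with mean zero, variance one, and sub-Gaussian norm at most $K$, where $K\ge1$. Put
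$$\omega=\frac{d_\lambda}m+\frac{\log(e/\delta)}{m\,t}.$$

**Lemma 4.8.** *There is a universal constant $C_0\ge1$ such that, if $\lambda>0$, $1\le t\le q$ and $\omega\le1$, then with probability at least $1-\delta$,*
$$\frac1t\sum_{j=1}^t\sigma_j(\mathbf W-\mathbf I)\le C_0K^2\sqrt\omega .$$

**Theorem 4.9.** *Let $\lambda>0$ and $t\ge1$. With probability at least $1-\delta$, simultaneously for all $\mathbf b\neq\mathbf 0$,*
$$\varepsilon_t\le\left(C_0K^2\sqrt{\frac{d_\lambda}m+\frac{\log(e/\delta)}{m\,t}}\right)^t .$$
*Consequently, $\mathbb E\,\varepsilon_t^2\le\big(C_0^2K^4(d_\lambda+2)/m\big)^t$.*

*Proof.* If $t>q$ then $\varepsilon_t=0$, and if $\omega>1$ the claim follows from $\varepsilon_t\le1$. Otherwise, combine the two lemmas with the inequality of arithmetic and geometric means.

The tail bound shows that $\varepsilon_t^{2/t}$ is stochastically dominated by $C_0^2K^4\big(d_\lambda+(1+\xi)/t\big)/m$, where $\xi$ is standard exponential. Minkowski's inequality and $(\mathbb E\xi^t)^{1/t}=(t!)^{1/t}\le t$ give the bound on the mean. $\square$

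**Remark.** The sketch size can now be chosen without reference to the confidence level. If $m\ge8C_0^2K^4d_\lambda$, then
$$t\ge\max\Big\{\log_2\frac1\epsilon,\ \frac{8C_0^2K^4\log(e/\delta)}m\Big\}$$
iterations give $\varepsilon_t\le\epsilon$ with probability at least $1-\delta$. The guarantee is uniform in $\mathbf b$. It therefore also covers right-hand sides that depend on the sketch, such as those in the inner loops of the accelerated primal-dual sketch of Wang et al. (2016).

### 4.5 Comparison with earlier guarantees

| Quantity | Earlier guarantee | This paper |
|---|---|---|
| Mean squared error, Gaussian | $(r/m)^t$ in the limit, for fixed $t$ | exactly $\prod_{j\le t}\frac{r-j}{m+j}$ |
| Probability of missing a rate $\eta>r/m$ | $e^{-\Theta(m)}$ | $e^{-\frac{mt}2\mathrm{kl}(r/m\Vert\eta)}$, sharp exponent |
| Iterations at $m=r$ | at most $r$ | $(1+o(1))\sqrt{2r\log(1/\epsilon)}$ |
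| Orthogonal sketch | limiting rate | exact joint law |
| Sketch size for ridge at rate $1/2$ | $\mathcal O(d_\lambda+\log(e/\delta))$ | $\mathcal O(1+d_\lambda+\log(e/\delta)/t)$ |

Table 2: Guarantees for conjugate gradients with one sketched preconditioner. The earlier entries follow from Meng et al. (2014), Cohen et al. (2016), Wang et al. (2016), and Lacotte and Pilanci (2020a,b).

## 5 Conclusion and Discussion

We found the law of the error of accelerated iterative sketching on unregularized problems, for Gaussian and orthogonal sketches. A reused Gaussian sketch acts as a sequence of independent sketches of increasing size. This explains why its failure probability decays with the number of iterations, and why refreshing it is harmful.

For ridge regression we obtained the exponent $mt$, but neither the exact law nor sharp constants. At moderate confidence, the Gaussian bounds of Lacotte and Pilanci (2020b) have better constants than Theorem 4.9. We do not know whether $\mathbb E\varepsilon_t^2\le(d_\lambda/m)^t$ holds for every ridge problem with a Gaussian sketch. It would also be useful to know how closely sparse and Hadamard sketches follow these laws, and how rounding errors affect the $\sqrt r$ behavior at $m=r$.

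## A Appendix

We use three standard changes of variables (Muirhead, 1982, Section 2.1).

- On symmetric $\ell\times\ell$ matrices, the map $\mathbf C\mapsto\mathbf L\mathbf C\mathbf L^\top$ has Jacobian $|\det\mathbf L|^{\ell+1}$.
- On positive definite $\ell\times\ell$ matrices, the map $\mathbf C\mapsto\mathbf C^{-1}$ has Jacobian $\det(\mathbf C)^{-(\ell+1)}$.
- If $\mathbf Z\in\mathbb R^{\ell\times k}$, $\ell\ge k$, has density $f(\mathbf Z^\top\mathbf Z)$, then $\mathbf T=\mathbf Z^\top\mathbf Z$ has density proportional to $\det(\mathbf T)^{(\ell-k-1)/2}f(\mathbf T)$.

### A.1 Proof of Lemma 3.1

By orthogonal invariance, assume that $\mathbf E$ consists of the first $k$ coordinate vectors. Every $\mathbf Q\succ\mathbf 0$ has a unique representation
$$\mathbf Q=\begin{pmatrix}\mathbf I_k\\ \mathbf Z\end{pmatrix}\mathbf D\begin{pmatrix}\mathbf I_k\\ \mathbf Z\end{pmatrix}^{\!\top}+\begin{pmatrix}\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf C\end{pmatrix} \tag{A.1}$$
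with $\mathbf D\succ\mathbf 0$, $\mathbf C\succ\mathbf 0$ and $\mathbf Z\in\mathbb R^{(r-k)\times k}$. The lower left block is $\mathbf Z\mathbf D$, so $d\mathbf Q=\det(\mathbf D)^{r-k}\,d\mathbf D\,d\mathbf Z\,d\mathbf C$.

The range of $\mathbf Q\mathbf E$ is the graph of $\mathbf Z$. Thus $\mathcal V'$ and $\mathbf Z$ determine each other. With $\mathbf M=\mathbf I+\mathbf Z\mathbf Z^\top$, the columns of
$$\mathbf J=\begin{pmatrix}-\mathbf Z^\top\\ \mathbf I_{r-k}\end{pmatrix}\mathbf M^{-1/2}$$
form an orthonormal basis of $\mathcal V'$. In this basis the compression is
$$\mathbf Q'=\mathbf J^\top\mathbf Q\mathbf J=\mathbf M^{-1/2}\mathbf C\mathbf M^{-1/2}.$$
For fixed $\mathbf Z$ we have $d\mathbf C=\det(\mathbf M)^{(r-k+1)/2}d\mathbf Q'$.

The diagonal blocks of $\mathbf Q^{-1}$ are $\mathbf D^{-1}+\mathbf Z^\top\mathbf C^{-1}\mathbf Z$ and $\mathbf C^{-1}$. Therefore
$$\operatorname{tr}\mathbf Q^{-1}=\operatorname{tr}\mathbf D^{-1}+\operatorname{tr}(\mathbf C^{-1}\mathbf M)=\operatorname{tr}\mathbf D^{-1}+\operatorname{tr}\mathbf Q'^{-1}.$$
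Also $\det\mathbf Q=\det\mathbf D\,\det\mathbf M\,\det\mathbf Q'$. Substituting in (3.1), the joint density of $(\mathbf D,\mathbf Z,\mathbf Q')$ is a function of $\mathbf D$ alone multiplied by
$$\det(\mathbf I_k+\mathbf Z^\top\mathbf Z)^{-(m+k)/2}\cdot\det(\mathbf Q')^{-(m+r+1)/2}\exp\!\big(-\tfrac12\operatorname{tr}\mathbf Q'^{-1}\big).$$
The domain is a product set, so the three variables are independent. Since $m+r=(m+k)+(r-k)$, the last factor is the density of $\mathrm{IW}(\mathbb R^{r-k},m+k)$. This proves the first claim.

For the second claim, put $\mathbf T=\mathbf Z^\top\mathbf Z$. Its density is proportional to $\det(\mathbf T)^{(r-2k-1)/2}\det(\mathbf I+\mathbf T)^{-(m+k)/2}$. Moreover,
$$\mathbf B:=\mathbf E^\top\mathbf J\mathbf J^\top\mathbf E=\mathbf Z^\top\mathbf M^{-1}\mathbf Z=\mathbf I-(\mathbf I+\mathbf T)^{-1}.$$
Using $d\mathbf T=\det(\mathbf I-\mathbf B)^{-(k+1)}d\mathbf B$, the density of $\mathbf B$ is proportional to
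$$\det(\mathbf B)^{(r-2k-1)/2}\det(\mathbf I-\mathbf B)^{(m-r+k-1)/2}.$$
This is the stated Beta law. $\square$

### A.2 Proof of Theorem 4.1

Let $\mathcal F_t$ be the $\sigma$-field generated by $\mathcal V_0,\ldots,\mathcal V_t$. By (2.2), the errors $\mathbf E_0,\ldots,\mathbf E_t$ are $\mathcal F_t$-measurable. We prove by induction on $t\le r/k-1$ that $\mathbf E_t$ has rank $k$ almost surely and that, given $\mathcal F_t$,
$$\mathbf Q_t\sim\mathrm{IW}(\mathcal V_t,\,m+tk),\qquad\dim\mathcal V_t=r-tk .$$

This holds at $t=0$. Suppose it holds at $t$, where $(t+2)k\le r$. Condition on $\mathcal F_t$, and apply Lemma 3.1 on $\mathcal V_t$ with $\mathbf E=\mathbf E_t\mathbf G_t^{-1/2}$. By Lemma 2.1, the subspace $\mathcal V'$ is $\mathcal V_{t+1}$. The compression of $\mathbf Q_t$ to this subspace is $\mathbf Q_{t+1}$, and $\mathbf E^\top\mathbf P'\mathbf E=\mathbf B_{t+1}$.

The first part of Lemma 3.1 gives the required law of $\mathbf Q_{t+1}$ given $\mathcal F_{t+1}$. The second part gives
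$$\mathbf B_{t+1}\mid\mathcal F_t\ \sim\ \mathrm{Beta}_k\Big(\frac{r-(t+1)k}2,\ \frac{m-r+2(t+1)k}2\Big).$$
In particular $\mathbf B_{t+1}\succ\mathbf 0$, so $\mathbf E_{t+1}$ has rank $k$. This completes the induction.

The conditional law of $\mathbf B_{t+1}$ is deterministic, and $\mathbf B_1,\ldots,\mathbf B_t$ are $\mathcal F_t$-measurable. Hence the $\mathbf B_j$ are independent. For $k=1$, one more application of Lemma 2.1 gives $\mathcal V_r=\{\mathbf 0\}$, so $\varepsilon_r=0$. $\square$

### A.3 Proof of Theorem 4.3

Let $\psi$ be the digamma function. For $\beta\sim\mathrm{Beta}(a,b)$ and $s\ge0$, the inequality $\psi'(x)>1/x$ gives
$$\frac d{ds}\log\mathbb E\beta^s=\psi(a+s)-\psi(a+b+s)\le\log\frac{a+s}{a+b+s}.$$
For $\beta_j$, the last ratio is $\frac{r-j+2s}{m+j+2s}\le h(s):=\frac{r+2s}{m+2s}$. By independence and Markov's inequality,
$$\log\mathbb P(\varepsilon_t^2\ge\eta^t)\le t\int_0^s\log\frac{h(u)}\eta\,du .$$
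Choose $s=h^{-1}(\eta)$, where $h^{-1}(x)=\frac{mx-r}{2(1-x)}$. Integration by parts turns the integral into
$$-\int_{r/m}^\eta\frac{h^{-1}(x)}x\,dx=-\frac m2\int_{r/m}^\eta\frac{x-r/m}{x(1-x)}\,dx=-\frac m2\,\mathrm{kl}\big(\tfrac rm\big\|\eta\big).$$
This proves (4.2).

Relative entropy dominates the squared Hellinger distance, so $\mathrm{kl}(\rho\|\eta)\ge(\sqrt\eta-\sqrt\rho)^2$. Taking $\sqrt\eta$ to be the expression in parentheses in (4.3) proves that bound when $\eta<1$. When $\eta\ge1$, it follows from $\varepsilon_t\le1$.

For sharpness, use $\mathbb P(\varepsilon_t^2\ge\eta^t)\ge\prod_{j\le t}\mathbb P(\beta_j\ge\eta)$. The two parameters of $\beta_j$, divided by $m$, tend to $\rho/2$ and $(1-\rho)/2$ uniformly in $j\le t$. By Stirling's formula, the density of $\beta_j$ on $[\eta,\eta+1/m]$ is $\exp(-\frac m2\mathrm{kl}(\rho\|\eta)+o(m))$, again uniformly. Integrating over this interval and multiplying over $j$ gives the matching lower bound. $\square$

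### A.4 Proof of Proposition 4.5

Work in the coordinates of Section 2.1. Let $\mathcal V_{j-1}$ now denote the orthogonal complement of the first $j-1$ directions, so that $\mathbf e_{j-1}$ is the projection of $\mathbf e_0$ onto it. The new direction is $\mathbf Q^{(j)}\mathbf e_{j-1}$, where $\mathbf Q^{(j)}\sim\mathrm{IW}(\mathbb R^r,m)$ is independent of the past. Only its projection onto $\mathcal V_{j-1}$ affects the span. That projection is nonzero, and it equals the compression of $\mathbf Q^{(j)}$ applied to $\mathbf e_{j-1}$.

Given the past, $\mathcal V_{j-1}$ is a fixed subspace of dimension $r-j+1$. The compression therefore has law $\mathrm{IW}(\mathcal V_{j-1},m-j+1)$. The second part of Lemma 3.1, with $k=1$, gives the stated conditional law. Since this law is deterministic, the ratios are independent.

For the coupling, take independent $a_j\sim\chi^2_{r-j}$, $b_j\sim\chi^2_{m-r+2}$ and $c_j\sim\chi^2_{2j-2}$, with $c_1=0$. The refreshed ratios can be realized as $a_j/(a_j+b_j)$, and those of Algorithm 1 as $a_j/(a_j+b_j+c_j)$. $\square$

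### A.5 Proof of Theorem 4.6

The matrix $\mathbf W$ is a compression of a uniformly random projection of rank $m$, so it has law $\mathrm{Beta}_r(\frac m2,\frac{N-m}2)$ (see Muirhead, 1982, Section 3.3). Its inverse has density proportional to
$$\det(\mathbf Q)^{-N/2}\det(\mathbf Q-\mathbf I)^{(N-m-r-1)/2},\qquad\mathbf Q\succ\mathbf I. \tag{A.2}$$
We first factorize this density, in the spirit of the independent-parameter models of Killip and Nenciu (2004). We then derive a recursion for the error. By invariance and scaling, take $\mathbf e_0$ to be the first coordinate vector.

**Factorization.** Use (A.1) with $k=1$, writing $a$ and $\mathbf z$ for $\mathbf D$ and $\mathbf Z$. Since $\mathbf Q\succ\mathbf I$, we have $a>1$. Set
$$\gamma=1-\frac1a,\qquad\boldsymbol\zeta=\frac{\mathbf z}{\sqrt\gamma},\qquad\mathbf M=\mathbf I+\boldsymbol\zeta\boldsymbol\zeta^\top,\qquad\mathbf Q'=\mathbf M^{-1/2}\mathbf C\mathbf M^{-1/2}.$$
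The Schur complement of the first entry of $\mathbf Q-\mathbf I$ is $\mathbf C-\mathbf M$. Hence $\mathbf Q\succ\mathbf I$ corresponds to $0<\gamma<1$, arbitrary $\boldsymbol\zeta$, and $\mathbf Q'\succ\mathbf I$. Furthermore,
$$\det\mathbf Q=a\det\mathbf M\det\mathbf Q',\qquad\det(\mathbf Q-\mathbf I)=a\gamma\det\mathbf M\det(\mathbf Q'-\mathbf I),$$
$$d\mathbf Q=a^{r+1}\gamma^{(r-1)/2}\det(\mathbf M)^{r/2}\,d\gamma\,d\boldsymbol\zeta\,d\mathbf Q'.$$
The joint density of $(\gamma,\boldsymbol\zeta,\mathbf Q')$ is therefore proportional to
$$\gamma^{\frac{N-m}2-1}(1-\gamma)^{\frac{m-r-1}2}\cdot\big(1+\|\boldsymbol\zeta\|_2^2\big)^{-\frac{m+1}2}\cdot\det(\mathbf Q')^{-\frac N2}\det(\mathbf Q'-\mathbf I)^{\frac{N-m-r-1}2}.$$
So the three variables are independent. The variable $\gamma$ has the law of $\gamma_1$, and $\beta=\|\boldsymbol\zeta\|_2^2/(1+\|\boldsymbol\zeta\|_2^2)$ has the law of $\beta_1$. The matrix $\mathbf Q'$ has density (A.2) with $(r,m)$ replaced by $(r-1,m+1)$.

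**Recursion.** Let $\mathcal L_t=\operatorname{span}(\mathbf e_0,\ldots,\mathbf Q^t\mathbf e_0)$, with $\mathcal L_{-1}=\{\mathbf 0\}$. Almost surely $\dim\mathcal L_{r-1}=r$, because the contrary confines $\mathbf Q$ to the zero set of a nonzero polynomial. Thus $\mathbf e_t\ne\mathbf 0$ for $t<r$.

We have $\mathcal K_t=\mathbf Q\mathcal L_{t-1}$ and $\mathcal L_t=\mathcal K_t\oplus\mathbb R\mathbf e_t$. Consequently $\mathbf v=\mathbf e_t/\|\mathbf e_t\|_2^2$ is the unique vector satisfying
$$\mathbf v\in\mathcal L_t,\qquad\mathbf Q\mathbf v\perp\mathcal L_{t-1},\qquad\langle\mathbf v,\mathbf e_0\rangle=1, \tag{A.3}$$
and $\Phi_t:=\varepsilon_t^{-2}=\|\mathbf v\|_2^2$. Define $\mathcal L'_t$ and $\Phi'_t$ in the same way from $\mathbf Q'$ and $\widehat{\mathbf z}=\mathbf z/\|\mathbf z\|_2$.

We claim that $\mathcal L_t=\mathbb R\oplus\mathcal L'_{t-1}$. This is clear for $t=0$ and $t=1$. By (A.1),
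$$\mathbf Q(c,\mathbf u)=a(c+\mathbf z^\top\mathbf u)\,(1,\mathbf z)+(0,\mathbf C\mathbf u). \tag{A.4}$$
So the claim at $t\ge1$ gives $\mathcal L_{t+1}=\mathbb R\oplus(\mathcal L'_{t-1}+\mathbf C\mathcal L'_{t-1})$. The matrix $\mathbf M^{1/2}$ maps every subspace containing $\mathbf z$ onto itself. Hence
$$\mathcal L'_{t-1}+\mathbf C\mathcal L'_{t-1}=\mathbf M^{1/2}(\mathcal L'_{t-1}+\mathbf Q'\mathcal L'_{t-1})=\mathcal L'_t,$$
which proves the claim.

For $t\ge1$, write $\mathbf v=(1,\mathbf u)$. By (A.3) and (A.4),
$$\mathbf u\in\mathcal L'_{t-1},\qquad\mathbf z^\top\mathbf u=-1,\qquad\mathbf C\mathbf u\perp\mathcal L'_{t-2}.$$
The vector $\mathbf u'=\mathbf M^{1/2}\mathbf u$ therefore lies in $\mathcal L'_{t-1}$ and satisfies $\mathbf Q'\mathbf u'\perp\mathcal L'_{t-2}$. Also
$$\langle\mathbf u',\widehat{\mathbf z}\rangle^2=\frac{1+\|\boldsymbol\zeta\|_2^2}{\|\mathbf z\|_2^2}=\frac1{\beta\gamma}.$$
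Uniqueness in (A.3), applied to $(\mathbf Q',\widehat{\mathbf z})$, gives $\|\mathbf u'\|_2^2=\Phi'_{t-1}/(\beta\gamma)$. On the other hand, $\|\mathbf u'\|_2^2=\mathbf u^\top\mathbf M\mathbf u=\|\mathbf u\|_2^2+1/\gamma$. Since $\Phi_t=1+\|\mathbf u\|_2^2$, we obtain
$$\Phi_t-1=\frac{(1-\beta)+(\Phi'_{t-1}-1)}{\beta\gamma},\qquad 1\le t<r .$$

The matrix $\mathbf Q'$ is orthogonally invariant and independent of $(\gamma,\boldsymbol\zeta)$. Thus the whole sequence $(\Phi'_t)$ is independent of $(\beta,\gamma)$ and has the law corresponding to $(r-1,m+1)$. Induction on $r$, starting from $\Phi_0=1$ in dimension one, gives (4.4). $\square$

### A.6 Proof of Lemma 4.7

Assume $\mathbf e_t\ne\mathbf 0$, since otherwise there is nothing to prove. By Lemma 2.1, $\mathbf Z=[\mathbf Q\mathbf e_0,\ldots,\mathbf Q^t\mathbf e_0]$ has rank $t$. Write $\operatorname{vol}(\mathbf Z)=\det(\mathbf Z^\top\mathbf Z)^{1/2}$.

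The $j$th column of $(\mathbf I-\mathbf W)\mathbf Z$ is $\mathbf Q^j\mathbf e_0-\mathbf Q^{j-1}\mathbf e_0$. Hence $[\mathbf e_0,\mathbf Z]$ and $[\mathbf e_0,(\mathbf I-\mathbf W)\mathbf Z]$ differ by a unit triangular column transformation. By (2.2),
$$\|\mathbf e_t\|_2\operatorname{vol}(\mathbf Z)=\operatorname{vol}[\mathbf e_0,\mathbf Z]=\operatorname{vol}[\mathbf e_0,(\mathbf I-\mathbf W)\mathbf Z]\le\|\mathbf e_0\|_2\operatorname{vol}(\mathbf Z)\prod_{j\le t}\sigma_j(\mathbf W-\mathbf I).$$
Dividing by $\|\mathbf e_0\|_2\operatorname{vol}(\mathbf Z)$ completes the proof. $\square$

### A.7 Proof of Lemma 4.8

We adapt the variational argument that Zhivotovskiy (2024) uses for the operator norm. Here the perturbations are matrices, and their covariance is chosen so that the entropy cost is of order $t\,d_\lambda$ for every $t$. We need two published facts.

- **Hanson–Wright inequality, in exponential moment form** (Rudelson and Vershynin, 2013). There are universal $c_1,C_1>0$ such that, for a column $\mathbf s$ of $\sqrt m\,\mathbf S$ and a fixed matrix $\mathbf L$,
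$$\mathbb E\exp\big(\theta(\mathbf s^\top\mathbf L\mathbf s-\operatorname{tr}\mathbf L)\big)\le\exp\big(C_1K^4\theta^2\|\mathbf L\|_F^2\big)\quad\text{if } |\theta|K^2\|\mathbf L\|_2\le c_1 .$$
- **Gordon's bound** (Halko et al., 2011, Proposition 10.1). If $\boldsymbol\Omega$ is a standard Gaussian matrix with $t$ columns, then $\mathbb E\|\mathbf L\boldsymbol\Omega\|_2\le\|\mathbf L\|_F+\sqrt t\,\|\mathbf L\|_2$.

We have $\mathbf W-\mathbf I=\mathbf U^\top(\mathbf S\mathbf S^\top-\mathbf I)\mathbf U$, with $\|\mathbf U\|_2\le1$ and $\|\mathbf U\|_F^2=d_\lambda$. For $\boldsymbol\Theta_1,\boldsymbol\Theta_2\in\mathbb R^{q\times t}$, put
$$f(\boldsymbol\Theta_1,\boldsymbol\Theta_2)=\operatorname{tr}\big(\boldsymbol\Theta_1^\top(\mathbf W-\mathbf I)\boldsymbol\Theta_2\big).$$
The sum $\sum_{j\le t}\sigma_j(\mathbf W-\mathbf I)$ is the maximum of $f(\mathbf M_1,\mathbf M_2)$ over matrices with orthonormal columns.

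**The perturbation.** Let $\boldsymbol\Gamma=d_\lambda\mathbf I+t\,\mathbf U^\top\mathbf U$, and let $\nu$ be the law of $\boldsymbol\Xi=\boldsymbol\Gamma^{-1/2}\boldsymbol\Omega$. Then $\|\mathbf U\boldsymbol\Gamma^{-1/2}\|_F\le1$ and $\|\mathbf U\boldsymbol\Gamma^{-1/2}\|_2\le t^{-1/2}$. By Gordon's bound and Markov's inequality, the event $\|\mathbf U\boldsymbol\Xi\|_2\le4$ has probability at least $1/2$.

For $\mathbf M$ with orthonormal columns, let $\nu_{\mathbf M}$ be the law of $\mathbf M+\boldsymbol\Xi$ conditioned on this event. The event is symmetric, so $\nu_{\mathbf M}$ has mean $\mathbf M$. The linear term in the Gaussian log-likelihood ratio then has mean zero, and
$$\mathrm{KL}(\nu_{\mathbf M}\|\nu)\le\log2+\tfrac12\operatorname{tr}(\mathbf M^\top\boldsymbol\Gamma\mathbf M)\le\log2+t\,d_\lambda . \tag{A.5}$$
The last step uses $\|\mathbf M\|_F^2=t$ and $\|\mathbf U\mathbf M\|_F^2\le d_\lambda$. Every product $\nu_{\mathbf M_1}\otimes\nu_{\mathbf M_2}$ is supported on
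$$\mathcal G=\{\|\mathbf U\boldsymbol\Theta_1\|_2\le5,\ \|\mathbf U\boldsymbol\Theta_2\|_2\le5\}.$$

**The exponential moment.** For a pair in $\mathcal G$, the matrix $\mathbf L=\mathbf U\boldsymbol\Theta_2\boldsymbol\Theta_1^\top\mathbf U^\top$ has rank at most $t$ and operator norm at most $25$. Moreover, $f$ is the average of $\mathbf s^\top\mathbf L\mathbf s-\operatorname{tr}\mathbf L$ over the $m$ independent columns of $\sqrt m\,\mathbf S$. Hence, for universal $c_2,C_2>0$,
$$\mathbb E_{\mathbf S}\,e^{\theta f}\le\exp(C_2K^4\theta^2t/m),\qquad0\le\theta\le c_2m/K^2 .$$
Take $\theta=c_2m\sqrt\omega/K^2$, which is allowed because $\omega\le1$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\log\int_{\mathcal G}e^{\theta f}\,d(\nu\otimes\nu)\le\log\frac1\delta+\frac{C_2K^4\theta^2t}m .$$

By Jensen's inequality, the left side is at least $\theta\int f\,d\mu-\mathrm{KL}(\mu\|\nu\otimes\nu)$ for every $\mu=\nu_{\mathbf M_1}\otimes\nu_{\mathbf M_2}$. Bilinearity gives $\int f\,d\mu=f(\mathbf M_1,\mathbf M_2)$. Using (A.5) and maximizing over $\mathbf M_1,\mathbf M_2$, we get
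$$\theta\sum_{j\le t}\sigma_j(\mathbf W-\mathbf I)\le2t\,d_\lambda+\log\frac4\delta+\frac{C_2K^4\theta^2t}m\le(2+C_2c_2^2)\,mt\omega .$$
Dividing by $\theta t$ proves the lemma with $C_0=\max\{1,\,2/c_2+C_2c_2\}$. $\square$

## References

- D. Ahfock, W. Astle, and S. Richardson. Statistical properties of sketching algorithms. *Biometrika*, 108, 2021.
- H. Avron, P. Maymounkov, and S. Toledo. Blendenpik: Supercharging LAPACK's least-squares solver. *SIAM J. Sci. Comput.*, 32, 2010.
- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48, 1986.
- M. Cohen, J. Nelson, and D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.
- P. Deift and T. Trogdon. The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. *Quart. Appl. Math.*, 79, 2021.
- I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 43, 2002.
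- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 9, 1988.
- E. Epperly and R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
- N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Rev.*, 53, 2011.
- M. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49, 1952.
- R. Killip and I. Nenciu. Matrix models for circular ensembles. *Int. Math. Res. Not.*, 2004.
- J. Lacotte and M. Pilanci. Faster least squares optimization. arXiv:1911.02675, 2019.
- J. Lacotte and M. Pilanci. Optimal randomized first-order methods for least-squares problems. *ICML*, 2020a.
- J. Lacotte and M. Pilanci. Effective dimension adaptive sketching methods for faster regularized least-squares optimization. *NeurIPS*, 2020b.
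- M. Lopes, S. Wang, and M. Mahoney. Error estimation for randomized least-squares algorithms via the bootstrap. *ICML*, 2018.
- L. Ma, Q. Li, and P. Drineas. The advantages of fresh sketching for ridge regression. arXiv:2609.38565, 2026.
- X. Meng, M. Saunders, and M. Mahoney. LSRN: A parallel iterative solver for strongly over- or underdetermined systems. *SIAM J. Sci. Comput.*, 36, 2014.
- I. Moret. A note on the superlinear convergence of GMRES. *SIAM J. Numer. Anal.*, 34, 1997.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- D. O'Leary. The block conjugate gradient algorithm and related methods. *Linear Algebra Appl.*, 29, 1980.
- I. Ozaslan, M. Pilanci, and O. Arikan. M-IHS: An accelerated randomized preconditioning method avoiding costly matrix decompositions. arXiv:1912.03514, 2019.
- E. Paquette and T. Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Comm. Pure Appl. Math.*, 76, 2023.
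- M. Pilanci and M. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.*, 17, 2016.
- I. Reed, J. Mallett, and L. Brennan. Rapid convergence rate in adaptive arrays. *IEEE Trans. Aerosp. Electron. Syst.*, 10, 1974.
- V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *Proc. Natl. Acad. Sci.*, 105, 2008.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.
- J. Wang, J. Lee, M. Mahdavi, M. Kolar, and N. Srebro. Sketching meets random projection in the dual: A provable recovery algorithm for big and high-dimensional data. arXiv:1610.03045, 2016.
- R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, 17, 1980.
- L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu. Random projections for classification: A recovery approach. *IEEE Trans. Inform. Theory*, 60, 2014.
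- N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.*, 29, 2024.
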